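# Mini-Batch Semi-Stochastic Gradient Descent over Quantum Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication that $n$ machines need to minimize the average of their smooth convex functions, plus a regularizer, in dimension $d$ with condition number $\kappa$. Accelerated variance-reduced methods and compressed methods send $\tilde O(d(n+\sqrt{n\kappa}))$ bits. We show that quantum links do polynomially better, even though the inputs are classical and the whole solution is returned to high accuracy. First, we give a nested semi-stochastic method that sends $\tilde O(nd+(n+d)\sqrt\kappa)$ bits and qubits. This saves a factor of up to $\sqrt n$, and it is optimal up to logarithms whenever $\kappa\le\min\{n,d\}^2$. Second, we solve a linear system split between two machines with communication proportional to the sum of its normalized inverse singular values. On a class of ill-conditioned systems this is $\tilde O(d)$, while every classical protocol needs $\Omega(d^2/\log d)$ bits. The separation is unconditional, and both of its sides are tight up to logarithms.

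## I. Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^d}\ P(x):=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Each smooth convex function $f_i$ is stored on its own machine, called a client. The convex regularizer $R$ is known to all. We write $\kappa$ for the condition number and $\epsilon$ for the accuracy. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and $1/\epsilon$.

### A. Semi-stochastic methods

SVRG, S2GD and Prox-SVRG [1–3] correct a full gradient, computed at an old point, by sampled gradient differences. Konečný, Liu, Richtárik and Takáč [4] added mini-batches so that the work could be spread over parallel machines. Their method, mS2GD, does no extra work as long as the batch size stays below a threshold. Acceleration later brought the number of component gradients down to $\tilde O(n+\sqrt{n\kappa})$ [5]. This is optimal for gradient and proximal oracles [6].

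### B. Communication

On separate machines, each component gradient is a message with $d$ coordinates. The accelerated methods therefore send
$$\tilde O\big(d(n+\sqrt{n\kappa})\big)\ \text{bits}.\tag{2}$$
Gradient compression reaches the same total [7], which is optimal among linear-span methods with independent unbiased compressors [8].

Less is known about unrestricted protocols. The lower bounds of Tsitsiklis and Luo [9] and of Alistarh and Korhonen [10] are of order $nd$ up to logarithms, and do not grow with $\kappa$. Arjevani and Shamir [11] proved that $\sqrt\kappa$ rounds are needed under a structural assumption.

### C. Linear systems

A basic case of (1) is a linear system whose equations are divided among the clients. Two clients can solve it with $\tilde O(d\min\{\sqrt\kappa,d\})$ bits, by iterating or by exchanging their data. Quadratic lower bounds are known for exact solutions [12] and for one-way protocols [13].

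### D. Quantum methods

Quantum gradient queries speed up finite-sum minimization in low dimension [14]. Recent work reports no such speedup in high dimension [15], and gives quantum lower bounds for real matrix-vector queries [16].

Quantum communication can give large savings when the answer is short [17]. In regression and learning, savings are known when the output is a quantum state, a sample, or a coarse estimate of a gradient [18, 19]. Reading out a full solution, however, takes about $d$ copies of its quantum state. For a linear system this brings the cost back to $d\sqrt\kappa$.

## II. Contributions

We show that quantum links reduce the cost of computing the full solution of (1).

1. **General convex sums.** The method qS2GD sends $\tilde O(nd+(n+d)\sqrt\kappa)$ bits and qubits (Theorem 1). For $\kappa\le\min\{n,d\}^2$ this is $\tilde O(nd)$, which no quantum protocol can improve beyond logarithms (Theorem 2).
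2. **Linear systems.** A second method has cost $\tilde O(n\tau)$, where $\tau$ bounds the sum of the normalized inverse singular values (Theorem 3). For a Gaussian system on two machines the cost is $\tilde O(d)$, although $\kappa$ is of order $d^2$.
3. **A separation.** On two-client systems with $\tau=O(d\log\kappa)$, every classical protocol needs $\Omega(d\sqrt\kappa/\log\kappa)$ bits, for $\kappa$ up to $d^2$ (Theorem 4). The gap between quantum and classical communication thus reaches $d$ versus $d^2$.

To our knowledge, these are the first polynomial quantum savings in communication for computing a full, high-accuracy minimizer.

Several ingredients are borrowed. The encoding of coherent states into few qubits follows Arrazola and Lütkenhaus [20], and gaining precision by repeated passes is standard in quantum metrology [21]. Our first method combines Katyusha's coupling to a snapshot [5], nested snapshots [22], and proximal anchors as in gradient sliding [23]. The second uses products of reflections [24]. It also draws on ideas behind variable-time quantum algorithms [25] and on the tolerance of iterative methods to tomography noise [26].

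## III. The Algorithm

We first fix the model and describe the quantum messages. We then build a quantum mini-batch and the method that uses it.

### A. Communication model

There are $n$ clients and a server with no input. In each step, one player performs a local operation. It then either posts one classical bit on a public board or sends one qubit to another player. The board and the step number determine who acts, and the output is a function of the board.

The *cost* is the worst-case total number of bits and qubits. A posted bit is counted once, as in the usual blackboard model and in (2). Local computation is free and links are noiseless. A *classical* protocol sends no qubits and may use shared randomness. Our protocols need no prior entanglement.

### B. Pulses

For $v\in\mathbb R^D$, the *pulse* $v$ is the coherent state of amplitude $v/2$ in $D$ optical modes. We call $\|v\|^2$ its *energy*. The holder of a pulse need not know $v$. The next lemma contains all the quantum mechanics that our algorithms use.

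**Lemma 1.** *Several pulses together form the pulse of their concatenation, and conversely. Moreover:*

1. *The holder can replace the pulse $v$ by $Mv+w$, for any known vector $w$ and known matrix $M$ with $\|M\|\le1$.*
2. *The holder can read the pulse. This destroys it and returns $v+\xi$ with $\xi\sim N(0,I)$.*
3. *Given a public bound $\|v\|^2\le E$, the pulse can be sent with error $\delta$ in trace distance using $O\big((E+\log(2/\delta))\log(D+1)\big)$ qubits.*

Thus the price of a pulse depends on its energy and only logarithmically on its dimension. Noise appears only when it is read.

We analyze an *ideal execution*, in which every message arrives exactly, whatever its size. The real protocol truncates messages to their declared bounds. By a hybrid argument, the two output distributions differ in total variation by at most $\delta$ times the number of pulses sent, plus the probability that the ideal execution violates a declared bound.

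### C. Quantum mini-batches

Suppose client $i$ holds $v_i\in\mathbb R^d$. Put $\bar v=\frac1n\sum_i v_i$ and $V^2=\frac1n\sum_i\|v_i\|^2$. Fix a small $\eta\in(0,1)$.

> **Procedure $\mathrm{Mean}_j(v_1,\dots,v_n)$**
>
> 1. Client $i$ posts $r_i$, the least power of two that is at least $\max\{\|v_i\|,\eta\}$. Set $r^2=\frac1n\sum_i r_i^2$, $\beta=\sqrt d/r$ and $w=0$.
> 2. For $m=1,2,4,\dots,2^{j+2}$:
>    - The server prepares the pulse $p=0$ and repeats the following pass $m$ times. It splits $p$ into $n$ pulses $p/\sqrt n$ and sends one to each client. Client $i$ adds $\beta v_i/\sqrt n$ and returns the result $q_i$. The server forms $p\leftarrow\sum_iq_i/\sqrt n-\beta w$.
>    - The server reads $p$, obtains $\hat p$, and sets $w\leftarrow w+\hat p/(m\beta)$.
> 3. The server posts an unbiased random rounding of $w$ to the grid of spacing $r/(2^{j+2}\sqrt d)$.

**Lemma 2.** *In the ideal execution the output $g$ satisfies*
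$$\mathbf E\,g=\bar v,\qquad \mathbf E\|g-\bar v\|^2\le4^{-j}(V^2+\eta^2).$$
*If $\max_i\|v_i\|\le H$, the procedure can be run with error $\delta$ at cost $2^j(n+d)$ times a factor polylogarithmic in $n,d,2^j,H,1/\eta$ and $1/\delta$.*

### D. Nested S2GD

Algorithm 1 keeps a snapshot $y_j$ and an anchor $c_j$ at each level $j=0,\dots,\ell$. Level $j$ is refreshed every $2^j$ steps. Let $N=2^\ell$ be the least power of two with $N\ge16(\ell+1)\sqrt\kappa$, and put
$$a=\sqrt\kappa/4,\qquad \Lambda=a+\kappa\sum_{j=0}^\ell2^{-j}.$$

> **Algorithm 1 (qS2GD).** Set $x_0=0$. For $k=0,1,2,\dots$:
>
> 1. Set $y_j=c_j=x_k$ for all $j$. Each client posts an unbiased rounding of $\nabla f_i(x_k)$ with mean square error at most $4^{-\ell}\eta^2$. Let $g_\ell$ be their average.
> 2. For $t=0,\dots,N-1$:
>    - Set $u=\big(ac_0+\kappa\sum_j2^{-j}y_j\big)/\Lambda$. Write $p_0=u$, and $p_j=y_j$ for $j\ge1$.
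>    - For each $j<\ell$ with $2^j\mid t$, let $g_j$ be the output of $\mathrm{Mean}_j$ on $v_i=\nabla f_i(p_j)-\nabla f_i(p_{j+1})$.
>    - Set $z_t=\arg\min_z\big\{a\langle\sum_jg_j,z\rangle+aR(z)+\frac12\sum_j2^{-j}\|z-c_j\|^2\big\}$.
>    - Set $w_t=u+\frac a\Lambda(z_t-c_0)$.
>    - For each $j$ with $2^j\mid t+1$, replace $(y_j,c_j)$ by the average of the last $2^j$ pairs $(w_s,z_s)$.
> 3. Set $x_{k+1}=y_\ell$.

The sum $\sum_jg_j$ is a telescoping estimate of $\nabla F(u)$. Every player can compute all iterates from the board.

## IV. Analysis

### A. Assumptions

**Assumption 1.** Each $f_i$ is convex with a 1-Lipschitz gradient, and $\|\nabla f_i(0)\|\le1$. The function $R$ is closed and convex, with $R\ge R(0)=0$.

**Assumption 2.** $P$ is strongly convex with parameter $1/\kappa$, where $\kappa\ge1$.

Let $x_*$ be the minimizer and $P_*=P(x_*)$. The assumptions give $\|x_*\|^2/(2\kappa)\le P(0)-P_*\le\|x_*\|$. Hence $\|x_*\|\le2\kappa$ and $P(0)-P_*\le2\kappa$. We include the indicator of the ball of radius $2\kappa$ in $R$, so all iterates stay in this ball.

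### B. Main result

**Theorem 1.** *Under Assumptions 1 and 2, the ideal execution of qS2GD satisfies*
$$\mathbf E[P(x_k)-P_*]\le2^{-k}(P(0)-P_*)+\sqrt\kappa\,\eta^2.$$
*Consequently, with probability at least $2/3$, it finds $\hat x$ with $P(\hat x)-P_*\le\epsilon$ in $\tilde O(\sqrt\kappa)$ parallel rounds and at cost*
$$\tilde O\big(nd+(n+d)\sqrt\kappa\big).$$

### C. Special case: $\kappa\le\min\{n,d\}^2$

In this range the cost is $\tilde O(nd)$. Up to logarithms, solving the problem then costs as much as collecting one full gradient. This cannot be improved.

**Theorem 2.** *Let $d\ge2$ and $\epsilon\le1/(33n^2)$. Suppose a quantum protocol solves every instance satisfying Assumptions 1 and 2 to accuracy $\epsilon$ with probability at least $2/3$. Then its cost is $\Omega(nd)$, even with prior entanglement.*

### D. Mini-batch speedup

A sampled mini-batch of size $b$ has variance at most $V^2/b$ and costs $\tilde O(bd)$ bits. Lemma 2 reaches the same variance at cost $\tilde O(\sqrt b\,(n+d))$.

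Level $j$ of Algorithm 1 needs $b=4^j$ once every $2^j$ steps. With classical batches, the number of vectors sent per step is $\sum_j2^{-j}\min\{4^j,n\}=O(\sqrt n)$, which recovers (2). With quantum batches, each level costs $\tilde O(n+d)$ per step. For example, if $\kappa=n^2$ and $d\ge n^{3/2}$, the total falls from $n^{3/2}d$ to $nd$.

## V. A Faster Method for Linear Systems

Now let client $i$ hold linear equations with solution set $S_i\subseteq\mathbb R^d$. Let $\Pi_i$ be the orthogonal projection onto their row space. This is problem (1) with $R=0$ and $f_i=\frac12\operatorname{dist}(\cdot,S_i)^2$. Its Hessian is $A=\frac1n\sum_i\Pi_i$.

**Assumption 3.** The system has a unique solution $x_*$, with $\|x_*\|\le1$. A bound $\tau\ge\operatorname{tr}A^{-1/2}$ is known.

If $A\succeq I/\kappa$, then $d\le\operatorname{tr}A^{-1/2}\le d\sqrt\kappa$. Random systems lie near the lower end. When the rows of a square matrix $B$ are split between two clients, we have $A\succeq B^\top B/(2\|B\|^2)$, so
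$$\operatorname{tr}A^{-1/2}\le\sqrt2\,\|B\|\sum_j\sigma_j(B)^{-1}.$$
For Gaussian $B$ this is $O(d\log d)$ with probability at least $0.99$ [27].

The method first runs a long iteration on a faint pulse. Reading that pulse gives the solution plus large isotropic noise. Few directions converge slowly, so little of the noise falls on them. A shorter run with a brighter pulse removes most of the rest, and we repeat.

Let $Jx=(x,\dots,x)/\sqrt n\in\mathbb R^{nd}$. A *reflection pass with gain $\gamma$* acts on a pulse in $\mathbb R^{nd}$ as follows. The server sends block $i$ to client $i$, who reflects it in the affine subspace $(\gamma/\sqrt n)S_i$ and returns it. The server then applies $2JJ^\top-I$.

Let $T_0=2^\ell$ be the least power of two that is at least $8\tau$. For a failure probability $\delta$, put
$$\Gamma=2\ln\big(2d(\ell+1)/\delta\big),\qquad Q=160\,\Gamma\tau.$$

> **Algorithm 2 (one cycle).** The server sets $x=0$. For $T=T_0,T_0/2,\dots,2$:
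>
> 1. Put $\beta=\sqrt{Q/T}$ and prepare the pulse $p=\beta Jx$.
> 2. For $m=1,2,4,\dots,T/2$: split $p$ into $p'=p''=p/\sqrt2$, apply $m$ reflection passes with gain $\beta/\sqrt2$ to $p''$, and set $p\leftarrow(p'+p'')/\sqrt2$.
> 3. Read $J^\top p$, divide the result by $\beta$, and call it $x$.
>
> At the end, the server posts $x$ rounded to accuracy $1/8$.

One cycle reduces the error bound from $1$ to $1/2$. The players then move the origin to the posted point, rescale by $2$, and start again.

**Theorem 3.** *Under Assumption 3, $\lceil\log_2(1/\epsilon)\rceil$ cycles find $\hat x$ with $\|\hat x-x_*\|\le\epsilon$, with probability at least $2/3$ and at cost $\tilde O(n\tau)$. The bound also holds if every posted bit must be sent to each client separately.*

Classical protocols cannot exploit a small $\tau$ in this way.

**Theorem 4.** *There are absolute constants $C$ and $\kappa_0$ such that the following holds for $\kappa_0\le\kappa\le d^2$. Consider the two-client systems with*
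$$\|x_*\|\le1,\qquad A\succeq I/\kappa,\qquad\operatorname{tr}A^{-1/2}\le Cd\log\kappa.$$
*Every classical protocol that achieves $\|\hat x-x_*\|\le1/\kappa$ with probability at least $2/3$ on each of them sends $\Omega(d\sqrt\kappa/\log\kappa)$ bits.*

The classical bound is matched by (2). Any protocol needs $\Omega(d)$ bits just to post its answer. We therefore obtain both complexities.

**Corollary 5.** *The problem of Theorem 4 has classical communication complexity $\tilde\Theta(d\sqrt\kappa)$ and quantum communication complexity $\tilde\Theta(d)$. At $\kappa=d^2$ these are $\tilde\Theta(d^2)$ and $\tilde\Theta(d)$.*

## VI. Conclusion

Quantum links replace the size of a mini-batch by its square root in the communication cost. For $d\ge n$, this removes the factor $\sqrt n$ from the rate of accelerated semi-stochastic methods. For linear systems with few small singular values, quantum links also remove the polynomial dependence on the condition number, which classical links provably cannot do.

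Two questions are left open here. The unconditional separation is for the class of Theorem 4, while Theorem 1 is compared only with the known bound (2). We also have no matching quantum lower bound for general sums when $\kappa>\min\{n,d\}^2$.

## Appendix A. Technical Results

We use two standard facts. First, let $B(y,u)=F(y)-F(u)-\langle\nabla F(u),y-u\rangle$. Convexity and smoothness of the $f_i$ give
$$\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(u)\|^2\le2B(y,u).\tag{3}$$
Second, if $X$ is Poisson or a sum of independent Bernoulli variables, then
$$\Pr(X\ge t)\le2^{-t}\quad\text{for }t\ge6\,\mathbf EX.\tag{4}$$

The next two lemmas serve Theorem 4. Let $\sigma$ be Haar measure on the unitary group $U(D)$. Let $\wedge^kM$ be the matrix of $k\times k$ minors of $M$, so that $\wedge^k(UV)=(\wedge^kU)(\wedge^kV)$. By Schur orthogonality, the entries of $\wedge^kU$ are orthogonal in $L^2(\sigma)$, each with squared norm $\binom Dk^{-1}$.

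**Lemma 3.** *There is $c_1>0$ such that, for $D$ large enough and $1\le k\le D/200$, every set $\mathcal A$ with $\sigma(\mathcal A)\ge e^{-c_1kD}$ satisfies*
$$\big\|\mathbf E[\wedge^kU\mid U\in\mathcal A]\big\|_F\le2^{-k}.$$

*Proof.* Let $S^t$ denote the closed $t$-neighborhood of $S$ in Frobenius norm. Concentration on $U(D)$ [28, Ch. 5] gives an absolute $c>0$ with $\sigma(S)(1-\sigma(S^t))\le e^{-cDt^2}$ for all closed $S$. Put $c_0=1/200$, $t^2=c_0k$, $c_1=cc_0/3$ and $\delta=e^{-c_1kD}$. The right side is then $\delta^3$.

Let $\nu$ be the law of $U$ given $\mathcal A$. If $\sigma(S)\le\delta^2$, then $\nu(S)\le\delta$. Otherwise $\sigma(S^t)\ge1-\delta$. In both cases $\nu(S)\le\sigma(S^t)+\delta$. By Strassen's theorem [29], there is a coupling of $U\sim\nu$ and $H\sim\sigma$ with $\|U-H\|_F\le t$ except with probability $\delta$.

Let $\Delta=U-H$ on the good event and $\Delta=0$ otherwise. Replacing $U$ by $H+\Delta$ changes $\mathbf E\wedge^kU$ by at most $2\delta D^{k/2}\le4^{-k}$ in Frobenius norm.

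The matrix $\wedge^k(H+\Delta)$ is the sum over $j$ of $\binom kj$ times the compression of $\wedge^jH\otimes\wedge^{k-j}\Delta$ to the antisymmetric subspace. Bessel's inequality, applied to each entry of $\wedge^{k-j}\Delta$, gives
$$\big\|\mathbf E[\wedge^jH\otimes\wedge^{k-j}\Delta]\big\|_F^2\le\frac{\mathbf E\|\wedge^{k-j}\Delta\|_F^2}{\binom Dj}\le c_0^j\,\frac{(c_0k)^{k-j}}{(k-j)!}\le(ec_0)^k.$$
Here we used $\binom Dj\ge(D/j)^j$ and $\|\wedge^i\Delta\|_F^2\le\|\Delta\|_F^{2i}/i!$. Hence $\|\mathbf E\wedge^k(H+\Delta)\|_F\le(4ec_0)^{k/2}\le4^{-k}$. Finally, $2\cdot4^{-k}\le2^{-k}$. ∎

**Lemma 4.** *Let $W\sim\sigma$, let $h$ be a fixed unit vector, and let $1\le k<D$. Let $\Psi$ be the coefficient of $\zeta^k$ in $\operatorname{adj}(I-\zeta W)h$. Then:*

1. *For each $v$ there is a matrix $M_v$ with $\|M_v\|\le\|v\|$ and $v^*\Psi=\operatorname{tr}(M_v\wedge^kW)$.*
2. *$\mathbf E\|\Psi\|^2\le k+1$.*
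3. *If $0<\omega<1$ and $x=(I-\omega W)^{-1}h$, then $\mathbf E\,x^*\Psi=\omega^k(1-k/D)$.*

*Proof.* Let $E_h:\wedge^k\to\wedge^{k+1}$ be exterior multiplication by $h$. Its norm is at most $\|h\|$. The derivative of $\wedge^{k+1}(X+t\,hv^*)$ at $t=0$ is $E_h(\wedge^kX)E_v^*$. Differentiate the identity $\det(I+X)=\sum_m\operatorname{tr}\wedge^mX$ at $X=-\zeta W$ in the direction $hv^*$. This gives part 1 with $M_v=(-1)^kE_v^*E_h$.

Summing over an orthonormal basis gives $\sum_vE_vE_v^*=(k+1)I$ on $\wedge^{k+1}$. Also $\|E_h\|_F^2=\binom{D-1}k$. Schur orthogonality then yields $\mathbf E\|\Psi\|^2=(k+1)\binom{D-1}k/\binom Dk$, which proves part 2.

For part 3, write $x=\sum_j\omega^jW^jh$ and $\Psi=\sum_{i=0}^k(-1)^i(\operatorname{tr}\wedge^iW)W^{k-i}h$. Invariance under $W\mapsto e^{\mathrm i\theta}W$ removes all terms with $j\ne k$. Invariance under conjugation then gives
$$\mathbf E\,x^*\Psi=\omega^k\Big(1+\frac1D\sum_{i=1}^k(-1)^i\,\mathbf E\big[\operatorname{tr}(\wedge^iW)\,\overline{\operatorname{tr}W^i}\big]\Big).$$
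In the expansion of the power sum $\operatorname{tr}W^i$ in irreducible characters, $\operatorname{tr}\wedge^iW$ has coefficient $(-1)^{i-1}$. Every summand therefore equals $-1$. ∎

## Appendix B. Proofs

### A. Proof of Lemma 1

The pulse $v$ is the Fock-space vector $e^{-\|v\|^2/8}\sum_m(v/2)^{\otimes m}/\sqrt{m!}$, which is a product state over the coordinates. Orthogonal maps and translations of $v$ are implemented by unitaries. Homodyne measurement returns $v+N(0,I)$ in this normalization [30]. A contraction is a block of an orthogonal matrix, so it is applied by appending zero pulses, rotating, and discarding modes. This proves parts 1 and 2.

The photon number $m$ is Poisson with mean $\|v\|^2/4$. By (4), it exceeds $L=\lceil6E+2\log_2(2/\delta)\rceil$ with probability at most $\delta^2/4$. The sender tests whether $m\le L$, and substitutes the zero pulse if not. It then encodes the subspace $m\le L$, whose dimension is $\binom{D+L}L\le(D+1)^L$. The received state has fidelity at least $(1-\delta^2/4)^2$ with the pulse, so the trace distance is at most $\delta$. ∎

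### B. Proof of Lemma 2

Splitting is an isometry and recombining is its adjoint, so Lemma 1 permits both. Each pass adds $\beta(\bar v-w)$ to $p$. After the stage with $m$ passes, therefore,
$$w=\bar v+\frac r{m\sqrt d}\,\xi_m,\qquad\xi_m\sim N(0,I_d).$$
At the last stage $m=2^{j+2}$, and rounding adds variance at most $r^2/(4m^2)$. Since $r^2\le4(V^2+\eta^2)$, the output is unbiased with variance at most $5(V^2+\eta^2)/m^2\le4^{-j}(V^2+\eta^2)$.

During the first stage $\|p\|\le\beta\|\bar v\|\le\sqrt d$. During a later stage $\|p\|\le m\beta\|\bar v-w\|=2\|\xi_{m/2}\|$. Thus $\|p\|^2\le E:=8d+16\ln(1/\delta')$, except with probability $\delta'$ per stage.

The pulses exchanged with client $i$ then have energy at most $2(E+\beta^2r_i^2)/n$. These bounds are public and sum to $2E+2d$. By Lemma 1, one pass costs $O\big((d+n\log(2/\delta'))\log(d+1)\big)$ qubits. There are fewer than $2^{j+3}$ passes, and Steps 1 and 3 post $\tilde O(n+d)$ bits. Take $\delta'$ to be a small constant times $\delta/(n2^j)$. ∎

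### C. Proof of Theorem 1

Condition on $x_k$ and fix an inner step $t$. Write $z=z_t$, $w=w_t$ and $B_j=B(y_j,u)$. Let $e_j$ be the error of the current estimate $g_j$, so that $\sum_jg_j=\nabla F(u)+\sum_je_j$.

**The errors.** The points $p_j$, $p_{j+1}$ and $c_j$ were fixed before $g_j$ was drawn and have not changed since. Hence $\mathbf E\langle e_j,c_j-x_*\rangle=0$. Comparing both $p_j$ and $p_{j+1}$ with $u$ in (3), the inputs of $\mathrm{Mean}_j$ satisfy $V^2\le4(B_j+B_{j+1})$. Lemma 2 and the bound $\mathbf E\|e_\ell\|^2\le4^{-\ell}\eta^2$ give
$$\sum_j2^j\,\mathbf E\|e_j\|^2\le12\sum_j2^{-j}\,\mathbf EB_j+2\eta^2.\tag{5}$$

**One step.** We have $\Lambda w=az+\kappa\sum_j2^{-j}y_j$ and $w-u=\frac a\Lambda(z-c_0)$. Smoothness of $F$, together with convexity of $F$ and $R$, gives
$$\Lambda P(w)\le a\big[F(x_*)+\langle\nabla F(u),z-x_*\rangle+R(z)\big]+\kappa\sum_j2^{-j}\big[P(y_j)-B_j\big]+\frac{a^2}{2\Lambda}\|z-c_0\|^2.$$
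The optimality of $z$ gives
$$a\Big\langle\sum_jg_j,z-x_*\Big\rangle+aR(z)-aR(x_*)\le\frac12\sum_j2^{-j}\big(\|c_j-x_*\|^2-\|z-x_*\|^2-\|z-c_j\|^2\big).$$
For each $j$, Young's inequality gives
$$-a\,\mathbf E\langle e_j,z-x_*\rangle=-a\,\mathbf E\langle e_j,z-c_j\rangle\le\tfrac14\,2^{-j}\,\mathbf E\|z-c_j\|^2+2^ja^2\,\mathbf E\|e_j\|^2.$$

Add these inequalities in expectation. Since $a^2/(2\Lambda)\le1/4$, the terms $\|z-c_j\|^2$ have nonpositive coefficients. By (5) and $12a^2\le\kappa$, so do the terms $B_j$. Define the convex function
$$\phi(y,c)=\kappa(P(y)-P_*)+\tfrac12\|c-x_*\|^2.$$
We obtain
$$a\,\mathbf E[P(w_t)-P_*]\le\sum_j2^{-j}\,\mathbf E\big[\phi(y_j,c_j)-\phi(w_t,z_t)\big]+2a^2\eta^2.\tag{6}$$

**One epoch.** Sum (6) over $t$. Over a block of $2^j$ steps, the level-$j$ terms add up to $\phi(y_j,c_j)$ minus the block average of $\phi(w_t,z_t)$. By convexity, that average is at least the next value of $\phi(y_j,c_j)$. Each level therefore telescopes to at most $\phi(x_k,x_k)\le2\kappa(P(x_k)-P_*)$. Since $x_{k+1}$ is the average of the $w_t$,
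$$\mathbf E[P(x_{k+1})-P_*]\le\frac{2(\ell+1)\kappa}{aN}(P(x_k)-P_*)+2a\eta^2\le\frac{P(x_k)-P_*+\sqrt\kappa\,\eta^2}2.$$
This proves the rate.

**Cost.** Take $\eta^2=\epsilon/(20\sqrt\kappa)$ and $\lceil\log_2(40\kappa/\epsilon)\rceil$ epochs. By Markov's inequality, the ideal execution fails with probability at most $1/10$.

All iterates lie in the ball of radius $2\kappa$, so Lemma 2 applies with $H=4\kappa$. An epoch posts $\tilde O(nd)$ bits in Step 1 and makes $N/2^j$ calls to $\mathrm{Mean}_j$ for each $j<\ell$. It thus costs $\tilde O(nd+N\ell(n+d))$ and takes $O(N\ell)$ rounds, where $N=O(\sqrt\kappa\log2\kappa)$. Choose $\delta$ so that the errors of all calls sum to at most $1/10$. ∎

### D. Proof of Theorem 2

The unit ball contains $2^d$ points at mutual distance at least $1/2$. Draw $b_1,\dots,b_n$ independently and uniformly from them. Put $f_i(x)=\frac12\|x-b_i\|^2$ and $R=0$. A successful output satisfies $\|n\hat x-\sum_ib_i\|\le n\sqrt{2\epsilon}<1/4$, so together with the other inputs it determines $b_i$.

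Consider the quantum mutual information between $b_i$ and everything outside client $i$, including the board. It starts at zero. By Fano's inequality it ends at $2d/3-1$ bits or more. It can increase only when client $i$ posts a bit or sends a qubit, and then by at most $2$ [31]. We apply this conditionally on the board, which determines the sender.

Client $i$ therefore sends at least $d/3-1/2$ bits and qubits in expectation. Summing over $i$ proves the theorem. ∎

### E. Proof of Theorem 3

We analyze one cycle. Let $s_1^2,\dots,s_d^2\in(0,1]$ be the eigenvalues of $A$, so $\sum_j1/s_j\le\tau$. Coordinates below refer to its eigenbasis.

**The filter.** Let $\Pi=\bigoplus_i\Pi_i$, so that $J^\top\Pi J=A$. A pass with gain $\gamma$ is an affine isometry that fixes $\gamma Jx_*$. Its linear part is $W=(2JJ^\top-I)(I-2\Pi)$.

Let $v$ be an eigenvector of $A$ with eigenvalue $\sin^2\theta$. The span of $Jv$ and $\Pi Jv$ is invariant under both reflections, and $W$ rotates it by $2\theta$. When $\sin\theta=1$, this span is a line on which $W=-I$. Orthogonal eigenvectors give orthogonal spans.

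Put $G_m=\frac1m\sum_{t<m}W^t$. Summing a geometric series shows that
$$\|G_mJe\|^2\le\sum_je_j^2\min\{1,(ms_j)^{-2}\}.\tag{7}$$
It also shows that $J^\top G_mJ$ is diagonal, with entries of magnitude at most $\min\{1,1/(ms_j)\}$.

Let $e=x-x_*$ at the start of stage $T$. Since $\frac12(I+W^m)G_m=G_{2m}$, the pulse before the loop with index $m$ is $\beta(Jx_*+G_mJe)$. The stage therefore performs
$$e\leftarrow J^\top G_TJe+N\big(0,(T/Q)I\big).$$

**The error.** Consider the start of a stage $T<T_0$, and regard the end of the cycle as $T=1$. The error is a fixed vector of norm at most $\tau/T_0\le1/8$ plus a centered Gaussian vector. Noise added at the end of a stage $T'\ge4T$ has since passed through stage $T'/2$. So the variance of coordinate $j$ is at most
$$\frac1Q\Big(2T+\sum_{T'\text{ dyadic}}\min\Big\{T',\frac4{T's_j^2}\Big\}\Big)\le\frac{2T+8/s_j}Q.\tag{8}$$
With probability at least $1-\delta$, every Gaussian coordinate at every stage has square at most $\Gamma$ times (8). On this event the final error is at most $1/8+\sqrt{10\Gamma\tau/Q}=3/8$. After rounding it is at most $1/2$.

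**The energy.** For $m\le T$,
$$(2T+8/s)\min\{1,(ms)^{-2}\}\le\frac{10T}{ms}.$$
On the same event, (7) and (8) give
$$\|G_mJe\|^2\le2+\frac{20\Gamma\tau T}{Qm}=2+\frac T{8m}.$$
This also holds in the first stage, where $\|e\|\le1$. Each reflection preserves the distance from $p''$ to $\beta Jx_*/\sqrt2$. Throughout the loop with index $m$, therefore,
$$\|p''\|^2\le\beta^2\big(\|x_*\|^2+\|G_mJe\|^2\big)\le\frac QT\Big(3+\frac T{8m}\Big)\le\frac{4Q}m.$$

We declare this bound for every client's block. By Lemma 1, the $m$ passes together cost $O\big(n(Q+m\log(2/\delta))\log(d+1)\big)$ qubits. A cycle has at most $\ell^2$ such loops, and $m\le T_0\le16\tau$. Posting the result takes $O(d\log2d)$ bits, and $d\le\tau$.

Choose $\delta$ inverse polynomial in $n$, $\tau$ and $\log(1/\epsilon)$ so that all errors sum to at most $1/3$. The total cost is $\tilde O(n\tau)$, even if each posted bit is counted $n$ times. ∎

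### F. Proof of Theorem 4

**The instance.** Put $D=\lfloor d/4\rfloor$, $K=\lfloor\sqrt\kappa/1000\rfloor$ and $\omega=1-1/K$. Taking $\kappa_0$ large makes $K$ and $D$ large, and $K\le D/200$. Draw $U,V\sim\sigma$ independently and fix a unit vector $h$. The unknowns are $(x,y)\in\mathbb C^{2D}\cong\mathbb R^{4D}$. The two clients hold, respectively,
$$y=Vx\qquad\text{and}\qquad x=\omega Uy+h.$$
Both set the remaining $d-4D$ real coordinates to zero.

With $W=UV$, the solution has $x=(I-\omega W)^{-1}h$ and $\|y\|=\|x\|\le K$. We run the protocol with the right side divided by $2K$, so that $\|x_*\|\le1$, and then undo the scaling.

Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $W$. Unitary changes of rows and columns reduce the coefficient matrix $B$ to the blocks
$$\begin{pmatrix}-1&1\\1&-\omega\lambda_j\end{pmatrix}.$$
Each block has norm at most $2$, so its singular values are at least $|1-\omega\lambda_j|/2$. Each client's rows form a matrix of norm at most $\sqrt2$, so $A\succeq B^*B/4$ on the $4D$ coordinates. Hence
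$$A\succeq\frac I{16K^2}\succeq\frac I\kappa,\qquad\operatorname{tr}A^{-1/2}\le3+16\sum_j\frac1{|1-\omega\lambda_j|}.$$

The number of eigenvalues with argument in $[-s,s]$ is distributed as a sum of independent Bernoulli variables [32], with mean at most $Ds$. By (4), except with probability $K^{-4}$, it is at most $6Ds+6\log_2K$ for all dyadic $s\in[1/K,4]$. Also $|1-\omega e^{\mathrm i\theta}|\ge c\max\{1/K,|\theta|\}$ for $|\theta|\le\pi$. Summing over the dyadic scales gives $\operatorname{tr}A^{-1/2}=O(D\log K)$. So the instance lies in the stated class with probability at least $1-K^{-4}$.

**An accurate output correlates with $\Psi$.** Run the given protocol $O(\log K)$ times. Select an output that lies within $2/\kappa$ of more than half of the outputs. On an instance in the class, its error is at most $3/\kappa$ except with probability $K^{-4}$.

Undo the scaling and project the $x$-part onto the ball of radius $K$. Call the result $\hat x$. Then
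$$\mathbf E\|\hat x-x\|^2\le(6K/\kappa)^2+2K^{-4}(2K)^2\le9/K^2.$$
Take $\Psi$ from Lemma 4 with $k=K$. Parts 2 and 3 of that lemma give, for large $K$,
$$|\mathbf E\,\hat x^*\Psi|\ge\omega^K\Big(1-\frac KD\Big)-\frac{3\sqrt{K+1}}K\ge\frac15.\tag{9}$$

**A short protocol does not.** Suppose the repeated protocol sends at most $c_1KD/2$ bits, and fix its randomness. Its transcripts partition the pairs $(U,V)$ into at most $2\cdot2^{c_1KD/2}$ rectangles $\mathcal A\times\mathcal B$. On each of them $\hat x$ is constant.

If a rectangle has measure at least $e^{-c_1KD}$, then so do both of its sides. Conditionally on it, $U$ and $V$ are independent, so
$$\mathbf E[\wedge^KW\mid\mathcal A\times\mathcal B]=\mathbf E[\wedge^KU\mid\mathcal A]\ \mathbf E[\wedge^KV\mid\mathcal B].$$
By Lemma 3 this matrix has trace norm at most $4^{-K}$. By part 1 of Lemma 4, all such rectangles together contribute at most $K4^{-K}$ to $|\mathbf E\,\hat x^*\Psi|$.

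The other rectangles have total measure at most $2e^{-c_1KD/2}$. By Cauchy–Schwarz they contribute at most $K\sqrt{2(K+1)}\,e^{-c_1KD/4}$.

Both bounds hold for every value of the randomness, and for large $K$ they contradict (9). The repeated protocol therefore sends more than $c_1KD/2$ bits. The original one sends $\Omega(KD/\log K)=\Omega(d\sqrt\kappa/\log\kappa)$ bits. ∎
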